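# AN ORDER BARRIER FOR FAST LOCAL CONVERGENCE ALONG THE NEWTON TRAJECTORY

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero of $f$ may be found by integrating $\dot x=-J(x)^{-1}f(x)$ and finally fixing the step length at a value which gives superlinear convergence. We determine what accuracy along the trajectory costs in final speed. Consider any explicit general linear method with constant coefficients, order $p$ and $s$ evaluations per step. Measure its R-order in the worst case over functions whose Jacobian is nonsingular and satisfies a Lipschitz condition at the zero. If $s(1+\ln s)\le p/38$, then each doubling of the number of correct digits takes at least $p/(72(1+\ln s))$ evaluations. A stable method with $s=2$ takes at most $4p-2$. The least $s$ compatible with R-order two therefore grows linearly in $p$, up to a logarithmic factor. For smoother functions we prove barriers with the same dependence on $p$ and a weaker dependence on $s$.

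## 1. Introduction

Let $f:D\subset R^n\to R^n$ have Jacobian $J$ and a zero $x^*$ at which $J$ is nonsingular. When no good estimate of $x^*$ is available, one may follow a solution of Davidenko's equation [9],

$$\dot x=q(x),\qquad q(x)=-J(x)^{-1}f(x). \tag{1.1}$$

An integration formula used in this way has two tasks. Far from $x^*$ it must stay near the trajectory, which calls for a high order of accuracy $p$. Near $x^*$ it acts as an iterative process, and should have a high R-order $\kappa$. Euler's method has $p=1$, and with unit step it becomes Newton's method, with $\kappa=2$.

Following work of Boggs [3], Abbott and Brent [1] showed that some formulae of higher order also converge superlinearly at a special step length. They constructed $r$-step formulae of order $r-1$ or $r$ with $\kappa\ge2^{1/r}$, and observed that this estimate suggests a loss of speed as $r$ grows. Their formulae were also unstable under changes of step. It remained possible that a better design, with a predictor and corrector, off-step points or a longer memory, would combine high order and quadratic convergence at a few evaluations per step.

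We show that no explicit general linear method does so. This class contains all the designs just mentioned, provided that their coefficients do not depend on the step length. Suppose that a method has order $p$ and uses $s$ evaluations of $q$ per step. Suppose also that, at some fixed step length, it has R-order $\kappa>1$ under the usual hypothesis for quadratic convergence of Newton's method, namely a Lipschitz condition on $J$ at $x^*$. Our main result is that

$$p\le s(1+\ln s)\left(19+\frac{36}{\log_2\kappa}\right). \tag{1.2}$$

Neither the amount of memory nor the stability of the method is restricted.

The barriers of Dahlquist [8] and of Jeltsch and Nevanlinna [10] limit $p$ in terms of the size and stability of a formula. Those of Brent, Winograd and Wolfe [4] and of Colbrook [6] limit the order of convergence in terms of the information used. Inequality (1.2) links the two kinds of order, and we know of no earlier barrier of this type for general linear methods. Kizner [11] and Kleinmichel [12] obtained high orders of convergence from Runge–Kutta formulae, but applied them to $\dot x=-J(x)^{-1}f(x_0)$ with restarts, which is a different process.

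Section 2 gives the definitions. In Section 3 we attach a directed graph to a method and read off the exact R-order from its cycles. In Section 4 we show that the paths of the same graph form cubature rules, deduce (1.2), and treat smoother functions. Section 5 contains methods which come within a factor $O(1+\ln s)$ of the barrier and remain stable when the step is varied. It also shows that the loss of efficiency disappears when $s$ is much larger than $p^2$.

## 2. The differential equation and its discretizations

Let $\mathcal F$ be the class of all continuously differentiable $f$, in any dimension, with a zero $x^*$ such that $J(x^*)$ is nonsingular and

$$\|J(x)-J(x^*)\|=O(\|x-x^*\|).$$

For $f\in\mathcal F$ the Newton map $N(x)=x+q(x)$ satisfies

$$\|N(x)-x^*\|\le C\|x-x^*\|^2 \tag{2.1}$$

near $x^*$; see [13, §10.2]. For $k\ge2$, let $\mathcal F_k$ be the subclass in which $f$ and $q$ are $k$ times continuously differentiable.

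An *explicit general linear method* with $s$ stages and $r$ values is a recurrence

$$Y_m=Uy_m+hAq(Y_m),\qquad y_{m+1}=Vy_m+hBq(Y_m). \tag{2.2}$$

Here $Y_m\in(R^n)^s$, $y_m\in(R^n)^r$, and $q$ acts on each stage separately. The real matrices $A,U,B,V$ are constant, and $A$ is strictly lower triangular. We assume that $Ve=e$ and $Ue=\mathbf 1$ for some $e\in R^r$, where $\mathbf 1$ is the vector of ones. Writing (2.2) as $y_{m+1}=G_h(y_m)$, we see that $y^*=e\otimes x^*$ is a fixed point. From now on, "method" means a recurrence of this form.

DEFINITION 2.1. A method has *order* $p\ge1$ if there is a starting procedure $S_h(x)=e\otimes x+O(h)$, whose components are B-series, such that

$$G_h(S_h(x(t)))=S_h(x(t+h))+O(h^{p+1})$$

along the solutions of every smooth autonomous differential equation.

This is the standard definition [5, Chapter 5]. Nothing is lost by requiring it for all equations. By the flow-box theorem, every smooth vector field has the form (1.1) near a point where it does not vanish.

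DEFINITION 2.2. Fix a step length $h=\tau>0$. The *R-order* $\kappa$ of the method is the supremum of the numbers $\mu>1$ with the following property. For every $f\in\mathcal F$, $y^*$ is a point of attraction, and every sequence (2.2) converging to it satisfies $\|y_m-y^*\|\le\exp(-\mu^m)$ for all large $m$. If there is no such $\mu$, then $\kappa=1$. The number $\kappa_k$ is defined in the same way with $\mathcal F_k$ in place of $\mathcal F$.

Thus $\kappa\le\kappa_k$. The number of evaluations needed to double the number of correct digits is $s/\log_2\kappa$. We call this the *cost* of the method. Newton's method has cost one.

## 3. The R-order of a method

### 3.1. The weighted Newton form

Put $h=\tau\varepsilon$ and $v_m=Y_m+\varepsilon q(Y_m)$. When $h=\tau$ we have $v_m=N(Y_m)$. Substituting $hq(Y_m)=\tau(v_m-Y_m)$ in (2.2) gives

$$Y_m=\bar Uy_m+\bar Av_m,\qquad y_{m+1}=My_m+\bar Bv_m, \tag{3.1}$$

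where

$$\bar U=(I+\tau A)^{-1}U,\quad \bar A=(I+\tau A)^{-1}\tau A,\quad M=V-\tau B\bar U,\quad \bar B=\tau B(I-\bar A).$$

For $f(x)=x$ and $h=\tau$ we have $y_m=M^my_0$. Hence $\kappa=\kappa_k=1$ unless $M$ is nilpotent, and we assume that it is. Then, for $m\ge r$,

$$Y_m=\sum_{d\ge0}W_dv_{m-d},\qquad W(\zeta)=\sum_dW_d\zeta^d=\bar A+\zeta\bar U(I-\zeta M)^{-1}\bar B. \tag{3.2}$$

The matrix $W$ is a polynomial in $\zeta$, and $W_0$ is strictly lower triangular. Taking $q=0$ and $y_0=e$ shows that $W(1)\mathbf 1=\mathbf 1$. For linear multistep methods, (3.2) is the weighted Newton form of [1, §4.1].

Conversely, suppose that (3.2) holds for all large $m$, with $v_m=N(Y_m)$. Then $y_m=\sum_{d\ge1}M^{d-1}\bar Bv_{m-d}$ satisfies (3.1) for large $m$. We may therefore construct sequences of iterates by solving (3.2).

Some stages may repeat others. Suppose that row $i$ of $W$ equals $\zeta^d$ times row $j$, where $d>0$, or $d=0$ and $j<i$. Then $Y_{m,i}=Y_{m-d,j}$ for large $m$. In that case add $\zeta^d$ times column $i$ to column $j$, and delete row and column $i$. This preserves the stated properties of $W$, and (3.2) still holds for large $m$. A solution of the smaller recurrence gives a solution of the larger one by restoring the repeated stage. After finitely many such operations no repetition remains, and we call $W$ *reduced*.

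### 3.2. An exact formula

The *graph* of the method has one vertex for each row of the reduced matrix. For each nonzero coefficient $w=(W_d)_{ij}$ it has an arc $j\to i$, with *weight* $w$ and *delay* $d$. Every vertex has an incoming arc, so there are cycles. Every cycle has positive total delay, since $W_0$ is strictly triangular.

Let $\ell>0$ be the largest mean delay per arc of a cycle. As usual in the theory of cycle means [7], there are numbers $\pi_i\ge0$ such that

$$d\le\ell+\pi_i-\pi_j \tag{3.3}$$

for every arc $j\to i$ of delay $d$. Indeed, take for $\pi_i$ the maximum of $\sum(d-\ell)$ over the paths ending at $i$, including the empty path. Here and below a path may repeat vertices and arcs.

THEOREM 3.1. *If $M$ is nilpotent, then $\kappa=2^{1/\ell}$.*

PROOF. Take $x^*=0$. By (2.1) and (3.1), $\|y_{m+r}\|=O(\|y_m\|^2)$, so $0$ is a point of attraction. Along a convergent sequence put $a_{m,i}=-\ln(C\|Y_{m,i}\|)$. For suitable $C$ and large $m$,

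$$a_{m,i}\ge2\min a_{m-d,j},$$

the minimum being over the arcs entering $i$. Choose $c>0$ so that $a_{m,i}\ge c\,2^{(m-\pi_i)/\ell}$ on a late block of steps longer than every delay. By (3.3) and induction, the same inequality holds at all later stages. Since $y_m$ is a fixed combination of $v_{m-1},\dots,v_{m-r}$, we obtain $\kappa\ge2^{1/\ell}$.

For the opposite inequality we construct a scalar function. Select one incoming arc at each vertex, including the arcs of a simple cycle of mean delay $\ell$. Each component of the selected subgraph contains exactly one cycle. If that cycle has mean delay $\ell'$, assign to the component a number $\mu>2^{1/\ell'}$, using different numbers for different components. Write $\mu_i$ for the number assigned to the component of $i$.

We can choose real numbers $a_i$, distinct modulo one, such that

$$\mu_i^{a_i}>2\mu_i^{a_j-d} \tag{3.4}$$

on each selected arc $j\to i$. To do so, solve $a_i=a_j-d+\ell'$ and perturb slightly. Now set

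$$v_{m,i}=\xi_{m,i}\exp(-\mu_i^{m+a_i}),\qquad 1\le\xi_{m,i}\le2.$$

Choose the factors $\xi_{m,i}$ so that the $v_{m,i}$ are linearly independent over the countable field generated by the weights. Define $Y_m$ by (3.2). As $W$ is reduced, the $Y_{m,i}$ are distinct and nonzero, and they tend to zero.

The ratio of any two terms in the sum for $Y_{m,i}$ tends to zero or infinity in modulus. Hence, for large $m$, $|Y_{m,i}|$ is at least half the largest modulus of a term. It follows from (3.4) that $v_{m,i}=o(Y_{m,i}^2)$.

Write $u$ for an index $(m,i)$ with $m$ large. Choose disjoint intervals with centres $Y_u$ and radii $\delta_u\le|Y_u|/2$. Let $\psi$ be smooth, with compact support in $(-1,1)$, $\psi(0)=0$ and $\psi'(0)=1$. Define

$$f(x)=x+\sum_u\frac{v_u}{Y_u-v_u}\,\delta_u\,\psi\!\left(\frac{x-Y_u}{\delta_u}\right).$$

Then $f'(x)=1+o(x)$, so $f\in\mathcal F$. Also $f(Y_u)=Y_u$ and $f'(Y_u)=Y_u/(Y_u-v_u)$, so $N(Y_u)=v_u$. The resulting iterates converge to zero, and $\|y_m\|\ge c|Y_{m,i}|\ge cv_{m,i}$ for large $m$. Thus $\kappa\le\mu_i$ for every $i$. On the component of the chosen cycle, $\mu_i$ may be arbitrarily close to $2^{1/\ell}$. ∎

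The first half of the proof is an estimate of a familiar kind for coupled sequences; compare [14]. The function in the second half is twice differentiable everywhere, although $f''$ need not be bounded. For a formula of [1, Theorem 4.4] which uses all its $r$ steps, the graph has one vertex and $\ell=r$. The estimate $2^{1/r}$ is then exact.

## 4. The barrier

### 4.1. Paths as cubature rules

We next express the order conditions in terms of the graph. Reduction can only decrease the number of stages, so in Sections 4.1 and 4.2 we may let $s$ denote the number of vertices.

Apply the method and its starting procedure to $\dot t=1$, with step $\tau\varepsilon$. Stage $i$ of step $m$ has the value $t_0+\varepsilon(m\tau+c_i)$ for some constant $c_i$. Define the *lag* of an arc $j\to i$ of delay $d$ to be $u=d\tau+c_i-c_j$.

LEMMA 4.1. *Suppose that the method has order $p>s$ and that $M$ is nilpotent. There is a vector $b\in R^s$ such that, for every $\nu\ge1$ and every polynomial $P$ in $\nu$ variables of total degree at most $p-s-1$,*

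$$\sum b_i\,w_1\cdots w_\nu\,P(u_1,\dots,u_\nu)=\int_{(0,\infty)^\nu}P(u)\,e^{-u_1-\cdots-u_\nu}\,du. \tag{4.1}$$

*The sum is over all paths with $\nu$ arcs. The successive weights and lags of a path are $w_a$ and $u_a$, and $i$ is its final vertex.*

PROOF. Define the matrix series $\Omega(z)=\sum_k\Omega_kz^k$ by

$$\Omega(z)_{ij}=\sum_{\text{arcs }j\to i}we^{-uz}.$$

Then $\Omega_0\mathbf 1=\mathbf 1$. We first derive recursive order conditions, in the spirit of Albrecht [2].

Apply the method to $\dot t=1$, $\dot x=\Lambda(t)x$, where $\Lambda$ is a smooth matrix function. Let $\mathcal R$ be the free associative algebra on $\Lambda,\Lambda',\Lambda'',\dots$, graded by giving $\Lambda^{(j)}$ degree $j+1$. For $\rho\in\mathcal R$ put $\nabla\rho=\rho'+\rho\Lambda$, so that $(\rho x)'=(\nabla\rho)x$.

Expand each stage about its own value of $t$. By Definition 2.1, its $x$-component is $\sigma_i(t)x(t)+O(\varepsilon^{p+1})$. Here $\sigma_i\in\mathcal R$ has constant term one and does not depend on the step number, and its terms of degree $k$ carry the factor $\varepsilon^k$. Insert these expansions in (3.2) and use Taylor's theorem. This gives

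$$\sigma=\Omega(\nabla)\big((1+\Lambda)\sigma\big) \tag{4.2}$$

up to degree $p$. It is an identity in $\mathcal R^s$, because the derivatives of $\Lambda$ at a point may be arbitrary matrices of any size.

For a finite sequence $\alpha$ of nonnegative integers, let

$$[\alpha]=\nabla^{\alpha_1}\Lambda\nabla^{\alpha_2}\Lambda\cdots\nabla^{\alpha_k}\Lambda,\qquad|\alpha|=\sum(\alpha_a+1),$$

where each operator acts on everything to its right and $[\emptyset]=1$. Leibniz's rule gives $\nabla^j(\Lambda\rho)=\sum_a\binom ja\Lambda^{(a)}\nabla^{j-a}\rho$. Hence the lexicographically leading word of $[\alpha]$ is $\Lambda^{(\alpha_1)}\cdots\Lambda^{(\alpha_k)}$, and the $[\alpha]$ form a basis of $\mathcal R$. They satisfy

$$\Lambda[\alpha]=[0,\alpha],\qquad\nabla[j,\alpha]=[j+1,\alpha],\qquad\nabla1=[0].$$

Write $\sigma=\sum\sigma_\alpha[\alpha]$ with $\sigma_\alpha\in R^s$, and put

$$X(z)=\mathbf 1+\sum_{j\ge0}\sigma_{(j)}z^{j+1},\qquad Z_\alpha(z)=\sigma_\alpha+\sum_{j\ge0}\sigma_{(j,\alpha)}z^j.$$

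Comparing coefficients in (4.2), we find

$$X=\Omega(X+z\mathbf 1)\pmod{z^{p+1}}, \tag{4.3}$$

$$(I-\Omega)Z_\alpha=\sigma_\alpha\pmod{z^{p-|\alpha|}},\qquad1\le|\alpha|<p. \tag{4.4}$$

Let $E_k$ be the span of the $\sigma_\alpha$ with $1\le|\alpha|\le k$. The chain $0=E_0\subset\cdots\subset E_p$ has at most $s$ strict inclusions. With $D=p-s-1$, we can therefore choose $0\le k_0<\cdots<k_D\le p-1$ such that $E_{k_a}=E_{k_a+1}$. Call this space $H_a$. Working modulo $z^{D+1}$, set

$$\mathcal H=H_0+H_1z+\cdots+H_Dz^D.$$

Suppose that $1\le|\alpha|\le k_a$. If $a+j\le D$, then $\sigma_{(j,\alpha)}\in E_{k_a+j+1}\subset H_{a+j}$, so $z^aZ_\alpha\in\mathcal H$. Also $p-|\alpha|\ge D-a+1$, so (4.4) gives $(I-\Omega)z^aZ_\alpha=z^a\sigma_\alpha$. Thus $\mathcal H\subset(I-\Omega)\mathcal H$. Comparison of dimensions shows that the two spaces are equal, and consequently

$$\Omega_jH_a\subset H_{a+j},\qquad a+j\le D. \tag{4.5}$$

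The case $a=D$ of the same argument shows that $I-\Omega_0$ is a bijection of $H_D$. Hence $\mathbf 1\notin H_D$.

Next, $X-\mathbf 1\in\mathcal H$, and (4.3) gives

$$(1+z)\Omega\mathbf 1-\mathbf 1=(I-\Omega)(X-\mathbf 1)\in\mathcal H.$$

Since $z\mathcal H\subset\mathcal H$, we may divide by $1+z$ to obtain

$$\Omega_j\mathbf 1-(-1)^j\mathbf 1\in H_j,\qquad j\le D. \tag{4.6}$$

Choose $b$ orthogonal to $H_D$ with $b^T\mathbf 1=1$. By (4.5), (4.6) and induction,

$$b^T\Omega_{j_\nu}\cdots\Omega_{j_1}\mathbf 1=(-1)^{j_1+\cdots+j_\nu}$$

whenever $j_1+\cdots+j_\nu\le D$. This is (4.1) for $P=\prod_a(-u_a)^{j_a}/j_a!$, and these monomials span the required space. ∎

### 4.2. The main theorem

A cubature rule cannot integrate the square of a nonzero polynomial which vanishes at all its nodes. This is the classical way to bound the number of nodes from below [15]. A direct count of paths is too weak here, because a single arc may have delay as large as $s\ell$. We shall use (3.3) to show that every long path contains a short segment belonging to a small set.

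THEOREM 4.1. *Suppose that a method has $s$ stages and order $p$, and has R-order $\kappa>1$ on $\mathcal F$ at some step length. Then*

$$p\le s(1+\ln s)\left(19+\frac{36}{\log_2\kappa}\right).$$

PROOF. We may assume that $p>s$. By Theorem 3.1, $\ell=1/\log_2\kappa$. Let $g$ be the least integer with $3^g>s$, so that $1\le g\le1+\ln s$. Choose an integer $K$ with $Kg\ell>\max\pi_i$.

For $0\le a<K$, let $\Gamma_a$ be the set of paths with $g$ arcs whose initial vertex $j$ and final vertex $i$ satisfy

$$\pi_j\ge ag\ell,\qquad\pi_i<(a+1)g\ell.$$

Delays are nonnegative, so (3.3) shows that $\pi$ decreases by at most $\ell$ along an arc. Every vertex of a path in $\Gamma_a$ therefore satisfies

$$(a-1)g\ell\le\pi<(a+2)g\ell.$$

Let $s_a$ be the number of vertices in this range. Then $\sum_as_a\le3s$.

Summing (3.3) along a path in $\Gamma_a$ shows that its total delay is at most $L=\lfloor2g\ell\rfloor$. A path is determined by its vertices and delays, so

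$$|\Gamma_a|\le s_a^{g+1}\binom{L+g}g.$$

If $s_a>0$, put $d_a=3s_a(L+g)-g$. Since $d_a\ge L$,

$$\binom{d_a+g}g\Big/\binom{L+g}g=\prod_{j=1}^g\frac{d_a+j}{L+j}\ge(3s_a)^g>s_a^{g+1}.$$

Hence there is a nonzero real polynomial $P_a$ in $g$ variables, of degree at most $d_a$, which vanishes at the vector of lags of every path in $\Gamma_a$. If $s_a=0$, take $P_a=1$.

Divide $Kg$ variables into $K$ consecutive blocks of length $g$. Let $P$ be the product of the $P_a$, with $P_a$ evaluated on block $a$. Then $P\ne0$ and

$$\deg P\le9sg(2\ell+1).$$

We claim that $P$ vanishes at the lags of every path with $Kg$ arcs. Divide such a path into segments of $g$ arcs, numbered from zero. Let $a$ be the first index for which segment $a$ ends at a vertex with $\pi<(a+1)g\ell$. Such an index exists by the choice of $K$. The segment begins at a vertex with $\pi\ge ag\ell$, by minimality if $a>0$ and because $\pi\ge0$ if $a=0$. It therefore belongs to $\Gamma_a$, which proves the claim.

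For the polynomial $P^2$, the left side of (4.1) is zero and the right side is positive. By Lemma 4.1, $2\deg P\ge p-s$. Thus

$$p\le s+18sg(2\ell+1)\le s(1+\ln s)(19+36\ell).\qquad∎$$

COROLLARY 4.1. *If $s(1+\ln s)\le p/38$, then at every step length the cost on $\mathcal F$ satisfies*

$$\frac s{\log_2\kappa}\ge\frac p{72(1+\ln s)}.$$

*Any method of order $p$ with $\kappa\ge2$ has $s(1+\ln s)\ge p/55$.*

### 4.3. Smoother equations

When $f$ is smooth, the errors in different Newton steps can cancel, and Theorem 3.1 may underestimate the speed. The next theorem limits the possible gain.

For polynomial systems we use order in the sense of Taylor expansions. Let $\omega_m$ be the supremum of the exponents $\omega$ such that

$$\|G_\tau^m(y)-y^*\|=O(\|y-y^*\|^\omega)$$

for every polynomial $f\in\mathcal F$, in every dimension.

THEOREM 4.2. *Suppose that a method has $s$ stages and order $p\ge s$, and put $\vartheta=s(s+1)/(p+1-s)$. At every step length,*

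(i) *$\kappa_k\le k^\vartheta$ for all $k\ge2$;*

(ii) *$\omega_m\le(s+1)^{m\vartheta}$ for all $m\ge1$.*

PROOF. We may assume that $M$ is nilpotent. We use the unreduced matrix $W$. Write

$$\Phi(\zeta,\theta)=\det(I-\theta W(\zeta))=1+\sum_{j=1}^s\phi_j(\zeta)\theta^j,\qquad\lambda=\max_j\frac{\deg\phi_j}j.$$

For constant scalar $\Lambda$, the derivation of (4.2) gives $\Phi(e^{-\tau z},1+z)=O(z^{p+1})$. If $\Phi$ has degree $d$ in $\zeta$, this function is a nonzero solution of a linear differential equation with constant coefficients and order $(d+1)(s+1)$. Hence $p+1\le(d+1)(s+1)-1$. Since $d\le s\lambda$, we have $\lambda\ge1/\vartheta$.

The Cayley–Hamilton theorem gives $\deg W^j\le\lambda j+C$. In the other direction, the spectral radius of $W(\zeta)$ is at least $c|\zeta|^\lambda$ for large $|\zeta|$. Therefore

$$\lambda j\le\deg W^j\le\lambda j+C. \tag{4.7}$$

We identify a finitely supported scalar array $(y_{m,i})_{m\ge0}$ with the vector polynomial $\sum y_m\zeta^m$.

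(i) Define

$$\gamma(y)=\limsup_{j\to\infty}(\deg W^jy-\lambda j).$$

Then $\gamma(Wy)=\gamma(y)+\lambda$ and $\gamma(y)\le\deg y+C$. The value of $\gamma$ on a linear combination is at most its largest value on the terms. By (4.7), some constant unit vector $\chi_0$ has $\gamma(\chi_0)\ge0$.

Every array is a linear combination of the indicators of its nonzero level sets. We can therefore choose $\chi_{j+1}$ to be the indicator of a nonzero level set of $W\chi_j$, with $\gamma(\chi_{j+1})\ge\gamma(\chi_j)+\lambda$. In particular $\deg W\chi_j\ge\lambda j-C$.

Take $\mu>k$ and a small $\delta>0$, and put

$$\delta_j=\delta^{\mu^j},\qquad v=\sum_j\delta_j\chi_j,\qquad Y=\sum_j\delta_jW\chi_j.$$

The entries of all the $W\chi_j$ belong to one finite set, since each is the sum of a subset of the coefficients of $W$.

Compare two indices $u,u'$ at steps $m\ge1$. We also allow an extra index at which every array is zero. If no $W\chi_j$ distinguishes $u$ from $u'$, then $Y_u=Y_{u'}$ and $v_u=v_{u'}$. Otherwise let $W\chi_j$ be the first which does. Then $\chi_0,\dots,\chi_j$ agree at the two indices, so

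$$|Y_u-Y_{u'}|\ge c\delta_j,\qquad|v_u-v_{u'}|\le2\delta_{j+1}\le C|Y_u-Y_{u'}|^\mu. \tag{4.8}$$

By Whitney's theorem [16], a function on a compact subset of $R$ which satisfies a Hölder condition with exponent greater than $k$ has a $C^k$ extension whose first $k$ derivatives vanish on that set. Thus there is an $N\in C^k$ with $N(Y_u)=v_u$ and $N(0)=N'(0)=0$. Near zero it is the Newton map of

$$f(x)=xe^{T(x)},\qquad T(x)=\int_0^x\frac{N(t)}{t(t-N(t))}\,dt.$$

Both $T$ and $N(x)/x$ are $C^{k-1}$, and $f'=e^T/(1-N(x)/x)$. Hence $f\in\mathcal F_k$.

The corresponding iterates converge to zero. By (4.8), for every large $j$ some stage at a step $m\ge\lambda j-C$ has modulus at least $c\delta^{\mu^j}$. Therefore $\kappa_k\le\mu^{1/\lambda}$, and we let $\mu$ decrease to $k$.

(ii) Define arrays of *degree* $d$ recursively. Those of degree one are the sequences $(\bar UM^my)_{m\ge0}$ with $y\in R^r$. If $Y^1,\dots,Y^k$ have degrees $d_1,\dots,d_k$ and $k\ge2$, then $W(Y^1\cdots Y^k)$ has degree $\sum d_a$. The product is taken entry by entry.

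Each such array is realized by a polynomial system. To form the last array, take independent systems realizing the $Y^a$ and add one coordinate, initially zero. Let its component of $N$ be the product of the $k$ relevant coordinates. When all initial values are multiplied by $\delta$, an array of degree $d$ is multiplied by $\delta^d$.

The field $q=-x+N(x)$ so obtained comes from a polynomial $f$. Give each coordinate the degree of its array, and seek $f_i$ as $x_i$ plus nonlinear monomials of the same weighted degree. On these monomials the operator $f_i\mapsto f_i'q+f_i$ is triangular. Its diagonal entries are one minus the ordinary degree, and are nonzero. So $Jq=-f$ has a polynomial solution with $J(0)=I$. It follows that $\omega_m\le d$ if an array of degree at most $d$ is nonzero at step $m$.

Let $\mathcal U_d$ be the span of the arrays of degree at most $d$. These have uniformly bounded support. Put $W_+=(W-W_0)/\zeta$, whose columns lie in $\mathcal U_1$. The shift $(Sy)_m=y_{m+1}$ satisfies $S(Wy)=W(Sy)+W_+y_0$. By induction it preserves $\mathcal U_d$. We show that

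$$W\mathcal U_d\subset\mathcal U_{(s+1)d}. \tag{4.9}$$

Regard evaluation at $(m,i)$ as a point $X_{m,i}$ of the dual space of $\mathcal U_d$. The transposed shift $S^*$ is nilpotent and sends $X_{m,i}$ to $X_{m+1,i}$. Define the height of a point $X$ to be the least $a$ with $(S^*)^aX=0$. At most $s$ of the $X_{m,i}$ have any given positive height.

Given one such point $X$, of height $a>0$, choose a linear function equal to one at $X$ and zero on $\ker(S^*)^{a-1}$. Multiply its square by at most $s-1$ affine functions, chosen to equal one at $X$ and to remove the other points of height $a$. These polynomials form a triangular interpolation system. Hence any function of the points $X_{m,i}$ which vanishes at zero is a combination of monomials of degrees $2,\dots,s+1$. In particular, every element of $\mathcal U_d$ is a combination of products of between $2$ and $s+1$ elements of $\mathcal U_d$. This proves (4.9).

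For $j\ge s$ we have $W_0^j=0$, so

$$W^j=\zeta\sum_{a<j}W^{j-1-a}W_+W_0^a.$$

By (4.7) and (4.9), some element of $\mathcal U_{(s+1)^j}$ is nonzero at a step $m_j\ge\lambda j-1$. Thus $\omega_{m_j}\le(s+1)^j$. Composition gives $\omega_{m+m'}\ge\omega_m\omega_{m'}$, so $\omega_m^{\lfloor m_j/m\rfloor}\le(s+1)^j$. Letting $j\to\infty$ gives $\omega_m\le(s+1)^{m/\lambda}$. ∎

The class $\mathcal F_2$ satisfies the hypotheses of [1, Theorem 4.4]. Under those hypotheses, R-order two therefore requires $p\le s^2+2s-1$. For small $s$ this is numerically better than Corollary 4.1.

## 5. Methods which approach the barrier

### 5.1. A multistep method with variable steps

The following method uses a weighted sum of Euler steps, as in [1], but only to form an auxiliary value. The main sequence is advanced by a formula of Adams type.

Let $h_m=t_{m+1}-t_m>0$. Define $w_{mj}$ and $\beta_{mj}$, for $0\le j<p$, by requiring that

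$$\sum_jw_{mj}P(t_{m-j})=\int_0^\infty P(t_m-h_mu)e^{-u}du,\qquad\sum_j\beta_{mj}P(t_{m-j})=\int_0^1P(t_m+h_mu)\,du$$

for all polynomials $P$ of degree less than $p$. The method is

$$\hat x_m=\sum_{j=0}^{p-1}w_{mj}\big(x_{m-j}+h_mq(x_{m-j})\big), \tag{5.1a}$$

$$x_{m+1}=x_m+h_m\Big(q(x_m)-q(\hat x_m)+\sum_{j=0}^{p-1}\beta_{mj}q(\hat x_{m-j})\Big). \tag{5.1b}$$

For example, when $p=3$ and the step is constant, $(w_{mj})=(\frac12,0,\frac12)$ and $(\beta_{mj})=\frac1{12}(23,-16,5)$.

THEOREM 5.1. *With constant step, (5.1) is a zero-stable method of order $p$ with two stages. At $h=1$ it has $\kappa\ge2^{1/(2p-1)}$, and so its cost is at most $4p-2$.*

*With variable steps, suppose that $q$ is $C^p$ near a trajectory segment $x(t)$, $0\le t\le T$. Suppose also that the ratios $h_{m+1}/h_m$ lie between fixed positive bounds, and that $x_0,\dots,x_{2p-2}$ have errors $O(H^p)$, where $H=\max h_m$. Then the error is $O(H^p)$ throughout the segment as $H\to0$.*

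PROOF. The bounds on the step ratios give uniform bounds on the coefficients. For any polynomial $P$,

$$\int_0^\infty(P+hP')(t-hu)e^{-u}du=P(t).$$

Hence (5.1a) is exact for polynomials of degree less than $p$. With $\eta_m=\max_{j\le m}\|x_j-x(t_j)\|$, it follows that $\|\hat x_m-x(t_m)\|\le C(\eta_m+H^p)$. Substitution in (5.1b) gives

$$\eta_{m+1}\le(1+Ch_m)\eta_m+Ch_mH^p,$$

and Gronwall's inequality proves the second assertion.

For constant step, store the required past values of $x_j$, $hq(x_j)$ and $hq(\hat x_j)$. The same estimates show that the method has order $p$, with starting values $x(t_j)$ and $h\dot x(t_j)$. When $q=0$ it reduces to $x_{m+1}=x_m$, so it is zero-stable.

Finally let $h=1$ and $f\in\mathcal F$. Then $\hat x_m=\sum_jw_{mj}N(x_{m-j})$, where the weights sum to one. Also $x_{m+1}-N(x_m)$ is a combination of the $q(\hat x_{m-j})$. By (2.1),

$$\|x_{m+1}-x^*\|\le C\max_{0\le j\le2p-2}\|x_{m-j}-x^*\|^2$$

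near $x^*$. This gives local convergence with R-order at least $2^{1/(2p-1)}$. ∎

Several steps of (5.1) may be regarded as one step of a larger method. Taking $2p-1$ of them gives R-order at least two with $4p-2$ stages. Together with Section 4, this proves the following.

COROLLARY 5.1. *Let $s(p)$ be the least number of stages in a zero-stable method of order $p$ with $\kappa\ge2$ on $\mathcal F$. Then*

$$\frac p{55(1+\ln4p)}\le s(p)\le4p-2.$$

*For fixed $s\ge2$, the supremum of the R-orders of zero-stable methods of order $p$ with at most $s$ stages is $1+\Theta(1/p)$ as $p\to\infty$. This holds on $\mathcal F$ and on each fixed class $\mathcal F_k$.*

### 5.2. Single step methods with many stages

Some restriction on $s$ is necessary in the first part of Corollary 4.1.

THEOREM 5.2. *For all $p,k\ge1$ there is an explicit Runge–Kutta method of order $p$, with $s=k+1+p(p+1)/2$ stages, which has $\kappa\ge2^k$ at $h=1$.*

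PROOF. Extrapolation of Euler's method gives a method $\Psi_h$ of order $p$ with $1+p(p-1)/2$ stages. Put $E_h(x)=x+hq(x)$. Choose $\alpha_k,\dots,\alpha_{k+p}$ so that $\sum\alpha_jP(j)=P(0)$ for all polynomials of degree at most $p$, and define

$$G_h(x)=\sum_{j=k}^{k+p}\alpha_jE_h^j(\Psi_h(x)).$$

This takes $k+p$ further evaluations.

The coefficient of $h^a$ in $E_h^j(x)$ is a polynomial in $j$ of degree at most $a$. This follows by induction on $a$ from $E_h^{j+1}-E_h^j=h\,q\circ E_h^j$. Hence $G_h=\Psi_h+O(h^{p+1})$. At $h=1$ every term of the sum ends with at least $k$ Newton steps, so $\|G_1(x)-x^*\|=O(\|x-x^*\|^{2^k})$. ∎

The cost of these methods is at most $s/k$, which tends to that of Newton's method as $s/p^2\to\infty$.

## 6. Conclusion

The loss of final speed suggested by the formulae of Abbott and Brent occurs in every explicit general linear method of high order with a bounded number of stages. On the class $\mathcal F$, each doubling of the number of correct digits costs $p$ evaluations, up to constant and logarithmic factors, for all $s$ from two to a constant multiple of $p/\ln p$. Two stages suffice to attain a cost proportional to $p$ with a method that tolerates changes of step.

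We do not know whether the factor $1+\ln s$ in Theorem 4.1 is necessary, or whether the dependence on $s$ in Theorem 4.2 can be made nearly linear. The barriers concern one formula with constant coefficients, used finally at a fixed step. An algorithm which wants high order, few evaluations per step and quadratic convergence must leave this class, for example by changing to Newton's method near the zero.
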